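\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\Wi}{\mathcal{W}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Cas}{Cas}
\allowdisplaybreaks

\title{Measurements on $d^2$ Copies Are Universal\\ for Well-Conditioned Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many copies of an unknown $d$-dimensional state $\rho$ must be measured jointly to reach the optimal copy complexity of a task. For tomography and for certification, separate analyses have produced the same tradeoff: measuring $t\le d^2$ copies at a time costs a factor of about $d/\sqrt t$.

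We show that this tradeoff holds for \emph{every} task on states of bounded condition number. Fixed $t$-copy measurements on $\bigo((d/\sqrt t)(n+d^2))$ copies yield a classical record from which $\rho^{\otimes n}$ can be prepared to trace distance $e^{-d}$. In particular, any collective measurement on any number of copies can be replaced by $d^2$-copy measurements at a constant-factor cost. The factor $d/\sqrt t$ and the threshold $d^2$ are optimal. For testing and classification we remove the additive $d^2$ and find the exact dependence on the spectrum. If the eigenvalues lie in $[\frac1{2d},\frac{\kappa}{2d}]$, the largest possible advantage of collective over adaptive $t$-copy measurements is $\Theta(\sqrt\kappa+d/\sqrt t)$. Some spectral assumption is therefore necessary.

The upper bounds rest on an identity valid for all states: adding the outcomes of the random purification measurement on small batches implements a measurement of the same family on all the copies at once. It also gives an $\bigo(\max\{d^2/\sqrt t,d\}/\eps^2)$ closeness tester for arbitrary states, answering a question of Wadhwa and Chen.
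\end{abstract}

\section{Introduction}

The best algorithms for learning and testing a quantum state measure all of their copies jointly. Tomography to trace distance $\eps$ uses one measurement on $\Theta(d^2/\eps^2)$ copies \cite{OW16,HHJWY16}, and certification uses one on $\Theta(d/\eps^2)$ copies \cite{OW15,BOW19}. Every gain in precision then calls for a larger quantum memory, even when $d$ is small.

For these two tasks the growth can be avoided. With measurements on $t\le d^2$ copies at a time, tomography takes $\Theta(d^3/(\sqrt t\eps^2))$ copies \cite{CLL24,PSW25,PSTW25,KLMR26}. Wadhwa and Chen \cite{WC26} showed that certification with fixed $t$-copy measurements takes $\tilde\Theta(d^2/(\sqrt t\eps^2))$ copies at high precision, and they proved a similar upper bound for purity estimation. In each case the collective rate is multiplied by $d/\sqrt t$. Their testers even use the tomography measurement of \cite{PSTW25}, although they see far too few copies to learn the state.

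These proofs concern linear or quadratic statistics, and they use two moments of an estimator. They say nothing about an algorithm that depends on $\rho^{\otimes n}$ in some other way. We ask whether the common answer has a common cause:
\begin{center}
\emph{Do measurements on $d^2$ copies achieve the optimal rate for every task?}
\end{center}
The generic way to imitate an $n$-copy algorithm is to learn an estimate $\hat\rho$ to infidelity $1/n$ and run the algorithm on $\hat\rho^{\otimes n}$. This needs order $d^2n$ copies even with unrestricted measurements, and order $d^3n/\sqrt t$ with $t$-copy measurements. A positive answer has to save a factor of $d^2$ over this approach.

\subsection{Our results}

A \emph{$t$-copy protocol} measures at most $t$ fresh copies in each round and keeps only classical information between rounds. It is \emph{fixed} if its POVMs are prescribed in advance, and \emph{adaptive} if they may depend on earlier outcomes and on shared randomness. Classical post-processing is unrestricted. For $\mu>0$ and $\kappa\ge1$, let
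\[
\St(\mu,\kappa)=\{\text{states $\rho$ on $\C^d$ with } \mu I\preceq\rho\preceq\kappa\mu I\}.
\]

\begin{theorem}[Universal simulation]\label{thm:main}
Let $1\le t\le d^2$, $n\ge1$ and $0<\delta<1$. There is a fixed $t$-copy protocol using
\[
\bigo\left(\Bigl(\kappa+\frac1{\mu\sqrt t}\Bigr)\Bigl(n+\frac{d+\log(1/\delta)}{\mu}\Bigr)\right)
\]
copies, and a rule for preparing a state on $n$ registers from its classical output, such that for every $\rho\in\St(\mu,\kappa)$ the prepared state, averaged over the output, is within trace distance $\delta$ of $\rho^{\otimes n}$.
\end{theorem}

The prepared state can be given to any algorithm. If that algorithm has classical output, then it can be simulated classically together with the preparation. States of condition number at most $\kappa_0$ lie in $\St(1/(\kappa_0d),\kappa_0^2)$, and an algorithm on $n\le d^2$ copies is already a $d^2$-copy protocol. This gives the following answer to our question.

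\begin{corollary}[$d^2$ copies at a time suffice]\label{cor:univ}
Fix constants $\kappa_0>1$ and $\delta>0$. On states of condition number at most $\kappa_0$, the output distribution of any $n$-copy measurement can be reproduced to total variation distance $\delta$ by a fixed $d^2$-copy protocol using $\bigo(n)$ copies. If $n\ge d^2$ and $t\le d^2$, a fixed $t$-copy protocol does so with $\bigo(nd/\sqrt t)$ copies.
\end{corollary}

Neither the factor $d/\sqrt t$ nor the threshold $d^2$ can be improved. For small $\eps$, adaptive $t$-copy tomography needs $\Omega(d^3/(\sqrt t\eps^2))$ copies even under the promise $\|\rho-I/d\|=\bigo(\eps/d)$ \cite[Corollary 1.4]{KLMR26}, while $\bigo(d^2/\eps^2)$ copies suffice collectively.

Testers often use fewer than $d^2$ copies, and for them we prove more. A \emph{classification problem} is a finite family of disjoint sets of states, and the goal is to name the set containing $\rho$ with probability at least $2/3$. Property testing is the case of two sets.

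\begin{theorem}[Exact tradeoff for classification]\label{thm:class}
Let $1\le t\le d^2$. If a classification problem in $\St(\mu,\kappa)$ is solved by a collective measurement on $n$ copies, then it is solved by a fixed $t$-copy protocol using
\[
\bigo\left(\Bigl(\sqrt\kappa+\frac1{\mu\sqrt t}\Bigr)n\right)
\]
copies. Conversely, for $\mu=\frac1{2d}$ and $4\le\kappa\le d+1$, there is a classification problem in $\St(\mu,\kappa)$, of some collective complexity $n$, on which every adaptive $t$-copy protocol needs $\Omega((\sqrt\kappa+d/\sqrt t)\,n)$ copies.
\end{theorem}

The upper bound does not depend on the number of classes. The value $\kappa=d+1$ gives exactly the depolarized states $\frac12\rho+\frac12I/d$. On these, the largest advantage of collective measurements is $\Theta(d)$ at $t=1$. It falls to $\Theta(\sqrt d)$ at $t=d$ and does not fall further.

Both upper bounds come from a reduction that needs no assumption on $\rho$. Let $\Wi(K,\Omega)$ be the \emph{noncentral Wishart law}, that is, the law of $(M+G)(M+G)^\dagger$, where $M\in\C^{d\times K}$ satisfies $MM^\dagger=\Omega$ and $G$ has independent standard complex Gaussian entries.

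\begin{theorem}[Reduction to a Gaussian model]\label{thm:wishart}
Let $N\ge t$ and $K\ge\max\{d,24N/\sqrt t\}$ be integers. There is a fixed $t$-copy protocol using at most $3N$ copies whose output, for every state $\rho$, is within total variation distance $e^{-K/2}+e^{-N/3}$ of $\Wi(K,N\rho)$.
\end{theorem}

\begin{corollary}[Closeness testing]\label{cor:close}
For arbitrary unknown states $\rho,\sigma$ and any $t\ge1$, a fixed $t$-copy protocol distinguishes $\rho=\sigma$ from $\|\rho-\sigma\|_1\ge\eps$ with probability $2/3$ using $\bigo(\max\{d^2/\sqrt t,\,d\}/\eps^2)$ copies of each.
\end{corollary}

This removes the logarithmic factors from the certification bound of \cite{WC26}, so that it matches their high-precision lower bound up to a constant. It also gives the extension to unknown $\sigma$ that they asked for.

\subsection{Technical overview}

\paragraph{Measurements that add:} The measurement of \cite{PSTW25} purifies $k$ copies with an $\ell$-dimensional reference system and estimates the purification. We scale its outcome to a positive matrix $W$ and compute the operator-valued Laplace transform of the POVM. It equals $\det(I+B)^{-\ell}((I+B)^{-1})^{\otimes k}$, which is multiplicative in both $\ell$ and $k$. Adding the outcomes of separate batches therefore performs the collective measurement whose reference dimension is the sum of theirs. A batch of $t$ copies needs $\ell=\bigo(\sqrt t)$. So the only cost of limited entanglement is a reference dimension of about $N/\sqrt t$ in place of $d$.

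\paragraph{Cancelling the estimation noise:} Preparing independent copies of a noisy estimate fails, because the shared error correlates the copies. We cancel these correlations in two steps. A classical resampling first turns $W$ into an estimate whose error is the negative of a central Wishart matrix, with a law that does not depend on $\rho$. We then mix in registers prepared in a fixed entangled state whose correlations are the opposite ones. This state has an explicit generating function, and the difficulty is to show that it is positive. That reduces to the sign of determinants of Charlier polynomials, which we obtain from a discrete form of Crum's transformation \cite{Cru55}.

\paragraph{Testing by unbiased estimation:} The outcome probabilities of an $n$-copy measurement are polynomials of degree $n$ in $\rho$. We estimate them without bias, as \cite{WC26} do for quadratic polynomials. The Gaussian model gives an exact variance formula in every degree, and an Efron--Stein decomposition of the measurement bounds its terms.

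\paragraph{Lower bounds:} At high precision, the log-likelihood of any adaptive $t$-copy protocol becomes a quadratic form limited by Fisher information. The term $d/\sqrt t$ comes from perturbations of $I/d$. The term $\sqrt\kappa$ comes from coherences between one large eigenvalue and many small ones.

\subsection{Discussion}

Our results concern the number of copies only. We make no claim about the running time of the general simulations. Two further questions remain.

\paragraph{The optimal dependence on $\kappa$ for general tasks?} Theorem~\ref{thm:main} pays $\kappa$ where Theorem~\ref{thm:class} pays $\sqrt\kappa$. We prove only that $\sqrt\kappa$ is necessary.

\paragraph{General tasks on few copies?} For $t<n<d^2$, we obtain the overhead $d/\sqrt t$ for classification. We do not know whether it holds in this range for sampling problems, or for problems with many valid answers.

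\subsection{Related work}

\paragraph{Limited entanglement:} The closest work is \cite{WC26}, which introduced the reduction from testing to batched tomography that we generalize. Tradeoffs for tomography appear in \cite{CLL24,PSW25,PSTW25,KLMR26}, and for low-rank tomography in \cite{NZ26}. Each of these treats particular tasks. For states of low rank, $t+1$ copies at a time can be much more powerful than $t$ \cite{YLD25}.

\paragraph{Random purification:} The random purification channel is due to \cite{TWZ25}. Up to a radial variable, the measurement that we apply to each batch is that of Pelecanos, Spilecki, Tang and Wright \cite{PSTW25}. Its additivity across batches is, to our knowledge, new.

\paragraph{Gaussian models and state conversion:} Quantum local asymptotic normality \cite{KG09} compares $\rho^{\otimes n}$ with displaced thermal states, which are mixtures of coherent states. This suggests a constant-rate measure-and-prepare scheme, but for fixed $d$ as $n\to\infty$, and with collective operations. Asymptotic conversion rates for qubits, including measure-and-prepare conversion, are studied in \cite{KM26}. Lee and Wadhwa \cite{LW26} prove lower bounds by simulating single-copy measurements with Gaussian queries, which is the direction opposite to Theorem~\ref{thm:wishart}. The strategy of finding an exact signed reduction and showing that it is nearly positive is used classically in \cite{LBP24}. Unbiased estimation of polynomials from single-copy data appears in \cite{HKP20}, and a quantum Efron--Stein decomposition in \cite{DFMO25}.

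\subsection{Organization}

Section~\ref{sec:prelim} collects preliminaries. We prove Theorem~\ref{thm:wishart} in Section~\ref{sec:add} and Theorem~\ref{thm:main} in Section~\ref{sec:sim}. Section~\ref{sec:test} contains the upper bounds for classification and closeness testing, and Section~\ref{sec:lower} the lower bounds.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|_p$ for the Schatten norms and $\|\cdot\|$ for the operator norm. A \emph{Gaussian matrix} has independent standard complex Gaussian entries, with $\E|g|^2=1$. For the standard facts on Schur functions that we use (the Cauchy, Jacobi--Trudi, Pieri and Littlewood--Richardson rules), see \cite[Chapter I]{Mac95}.

\subsection{Schur--Weyl duality}

For a partition $\lambda\vdash k$ with $\ell(\lambda)\le d$ rows, let $P_\lambda$ be the isotypic projector on $(\C^d)^{\otimes k}$. It commutes with permutations and with every $A^{\otimes k}$. We have $\tr(P_\lambda A^{\otimes k})=f^\lambda s_\lambda(A)$, where $s_\lambda$ is the Schur function and $f^\lambda$ is the dimension of the corresponding representation of $S_k$. For a $d\times\ell$ Gaussian matrix $G$, Wick's formula and the content formula give
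\begin{equation}\label{eq:wick}
\E(GG^\dagger)^{\otimes k}=\sum_{\pi\in S_k}\ell^{\#\mathrm{cycles}(\pi)}\pi=\sum_\lambda(\ell)_\lambda P_\lambda,\qquad(\ell)_\lambda=\prod_{(i,j)\in\lambda}(\ell+j-i).
\end{equation}
Note that $(\ell)_\lambda>0$ when $\ell\ge\ell(\lambda)$.

Measuring $\{P_\lambda\}$ on $\rho^{\otimes k}$ gives the RSK shape of a word of $k$ independent letters drawn from the spectrum of $\rho$ (see \cite{OW16}). So $\ell(\lambda)$ is distributed as the length of the longest strictly decreasing subsequence of that word. A union bound gives $\Pr[\ell(\lambda)\ge j]\le k^j/j!^2$, and hence
\begin{equation}\label{eq:height}
\E e^{\ell(\lambda)}\le\sum_{j\ge0}(ek)^j/j!^2\le e^{4\sqrt k}.
\end{equation}

\subsection{Wishart matrices}

Let $G$ be a $d\times K$ Gaussian matrix. For arbitrary $M\in\C^{d\times K}$ and $\tilde M\in\C^{K\times d}$, completing the square in each column gives
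\begin{equation}\label{eq:laplace}
\E e^{-\tr B(M+G)(\tilde M+G^\dagger)}=\det(I+B)^{-K}\,e^{-\tr M\tilde MB(I+B)^{-1}}.
\end{equation}
This holds for $B\succeq0$ and for every complex $B$ with $\|B\|<1$. With $\tilde M=M^\dagger$ it is the Laplace transform of $W\sim\Wi(K,\Omega)$. It follows that $\E W=KI+\Omega$ and that, for Hermitian $A$,
\begin{equation}\label{eq:mgf}
\operatorname{Var}(\tr AW)=\tr((KI+2\Omega)A^2),\qquad
\E e^{\tr A(W-\E W)}\le e^{(K+2\|\Omega\|)\|A\|_2^2}\quad\text{if }\|A\|\le\tfrac12.
\end{equation}
We call a random Hermitian matrix $Z$ \emph{$v$-regular} if $\E e^{\tr AZ}\le e^{v\|A\|_2^2}$ for all Hermitian $A$ with $\|A\|\le\frac12$. Let $\ex_u(Z)=\tr(|Z|-uI)_+$ be the total excess of the singular values of $Z$ over $u$.

\begin{lemma}\label{lem:tail}
Let $Z$ be $v$-regular, $0<s\le\frac14$ and $su\ge24d+8vs^2$. Then
\[
\E\bigl[\mathbf 1_{\|Z\|>u}\,e^{s\ex_u(Z)}\bigr]\le e^{-su/4}.
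\]
\end{lemma}
\begin{proof}
Let $\|Z\|_{(k)}$ be the sum of the $k$ largest singular values. It is the maximum of $\operatorname{Re}\tr(UV^\dagger Z)$ over $d\times k$ contractions $U,V$. Move $U$ and $V$ to a $\frac18$-net of the contractions, of size at most $17^{2kd}$. This changes $UV^\dagger$ by a matrix of rank at most $2k$ and norm at most $\frac14$, so it loses at most $\frac12\|Z\|_{(k)}$. The Hermitian part of $UV^\dagger$ has norm at most $1$ and squared $2$-norm at most $k$. Therefore
\[
\E e^{s\|Z\|_{(k)}}\le17^{4kd}e^{4vs^2k}\le e^{sku/2}.
\]
If $\|Z\|>u$, then $\ex_u(Z)=\|Z\|_{(k)}-ku$ for some $k\ge1$. So the expectation in the lemma is at most $\sum_{k\ge1}e^{-sku/2}\le e^{-su/4}$.
\end{proof}

\section{A collective measurement from small batches}\label{sec:add}

In this section we prove Theorem~\ref{thm:wishart}. We describe the measurement directly by its POVM, so no properties of the purification channel are needed.

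\begin{definition}
For $\lambda\vdash k$ and $\ell\ge\ell(\lambda)$, define a positive operator-valued measure on matrices $W\succeq0$ by
\[
\mathsf M_{\lambda,\ell}(\mathrm dW)=\frac{P_\lambda W^{\otimes k}}{(\ell)_\lambda}\,\Wi(\ell,0)(\mathrm dW).
\]
The \emph{batch measurement} on $k$ copies has outcomes $(\lambda,W)$ and elements $\mathsf M_{\lambda,\ell(\lambda)}(\mathrm dW)$. For $K\ge d$, the \emph{collective measurement} is $\mathsf M^{(K)}=\sum_{\lambda}\mathsf M_{\lambda,K}$.
\end{definition}

Both are POVMs, by the case $B=0$ of the next lemma.

\begin{lemma}\label{lem:povm}
For $B\succeq0$ and $R=(I+B)^{-1}$, we have $\int e^{-\tr BW}\,\mathsf M_{\lambda,\ell}(\mathrm dW)=(\det R)^{\ell}\,P_\lambda R^{\otimes k}$.
\end{lemma}
\begin{proof}
Write $W=GG^\dagger$. Multiplying the density of $G$ by $e^{-\tr BGG^\dagger}$ gives $(\det R)^\ell$ times the density of $R^{1/2}G$. Now apply \eqref{eq:wick}.
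\end{proof}

\begin{algo}[Wishart sampling]\label{alg:wishart}\leavevmode
\begin{enumerate}
\item Draw $T\sim\mathrm{Poisson}(N)$. Abort if $T>2N$.
\item Split $T$ copies into one batch of size $T\bmod t$ and $\lfloor T/t\rfloor$ batches of size $t$. Apply the batch measurement to each, obtaining outcomes $(\lambda^i,W_i)$.
\item Let $\ell=\sum_i\ell(\lambda^i)$. Abort if $\ell>K$.
\item Output $\sum_iW_i$ plus an independent sample of $\Wi(K-\ell,0)$.
\end{enumerate}
\end{algo}

On aborting, the algorithm outputs $0$. To make it a fixed protocol, draw $T$ as part of the first POVM, which ignores all but $T\bmod t$ of its $t$ copies. Then always measure $\lfloor2N/t\rfloor$ further batches and discard the outcomes that are not needed. This uses at most $3N$ copies.

\begin{proof}[Proof of Theorem~\ref{thm:wishart}]
Fix any $T$, with batch sizes $k_i$, and any list $\vec\lambda$ of shapes $\lambda^i\vdash k_i$. The operator $\rho_{\vec\lambda}=\bigotimes_iP_{\lambda^i}\rho^{\otimes k_i}$ is positive semidefinite. Applying the collective measurement on $T$ copies to it gives a positive measure $m_{T,\vec\lambda}(\mathrm dW)=\tr(\mathsf M^{(K)}(\mathrm dW)\rho_{\vec\lambda})$. By Lemma~\ref{lem:povm}, its Laplace transform is
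\begin{equation}\label{eq:piece}
(\det R)^K\prod_i\tr\bigl(P_{\lambda^i}(R\rho)^{\otimes k_i}\bigr).
\end{equation}
Suppose that $(T,\vec\lambda)$ does not cause an abort. Given $T$, consider the law of the output restricted to the event that the shapes are $\vec\lambda$. The batches are independent. By Lemma~\ref{lem:povm}, batch $i$ contributes the factor $(\det R)^{\ell(\lambda^i)}\tr(P_{\lambda^i}(R\rho)^{\otimes k_i})$ to the Laplace transform of this measure, and the last step contributes $(\det R)^{K-\ell}$. The product is \eqref{eq:piece}, so the measure is $m_{T,\vec\lambda}$.

Now sum \eqref{eq:piece} over \emph{all} $\vec\lambda$ and average over \emph{all} $T$. The result is
\[
(\det R)^K\,\E(\tr R\rho)^T=\det(I+B)^{-K}e^{-N\tr\rho B(I+B)^{-1}},
\]
the Laplace transform of $\Wi(K,N\rho)$. Thus $\Wi(K,N\rho)$ is the law of the non-aborted output plus a positive measure, and the total variation distance is at most the probability of aborting. We have $\Pr[T>2N]\le e^{-N/3}$. When $T\le2N$ there are at most $3N/t$ batches, so \eqref{eq:height} gives $\Pr[\ell>K]\le e^{12N/\sqrt t-K}\le e^{-K/2}$.
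\end{proof}

\section{Universal simulation}\label{sec:sim}

We now prove Theorem~\ref{thm:main} by preparing copies of $\rho$ from one sample of $\Wi(K,N\rho)$.

\subsection{States with a random number of registers}

We work with sequences $\tau=(\tau_k)_{k\ge0}$, where $\tau_k$ is an operator on $(\C^d)^{\otimes k}$ that commutes with permutations. Put $\|\tau\|_1=\sum_k\|\tau_k\|_1$. The sequence is a \emph{state} if its terms are positive semidefinite and their traces sum to $1$. Its \emph{generating function} is
\[
\hat\tau(A)=\sum_k\tr(\tau_kA^{\otimes k}).
\]
This is a bijection between sequences and formal power series in the entries of $A\in\C^{d\times d}$. Let $\tau*\sigma$ be obtained by taking the tensor product and permuting all registers uniformly at random. Then $\widehat{\tau*\sigma}=\hat\tau\hat\sigma$ and $\|\tau*\sigma\|_1\le\|\tau\|_1\|\sigma\|_1$.

For any matrix $X$, let $\Gamma(X)_k=e^{-\tr X}X^{\otimes k}/k!$. Its generating function is $e^{\tr X(A-I)}$, so $\Gamma(X)*\Gamma(X')=\Gamma(X+X')$. It is a state when $X\succeq0$, and $\Gamma(m\rho)$ consists of $\mathrm{Poisson}(m)$ copies of $\rho$. In general,
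\begin{equation}\label{eq:gnorm}
\|\Gamma(X)\|_1=e^{\|X\|_1-\operatorname{Re}\tr X}\le e^{2\|X-X'\|_1}\qquad\text{for every }X'\succeq0.
\end{equation}

\subsection{The protocol}

Let $\gamma>0$ be a small absolute constant, and then let $C$ be a large one. Set
\begin{gather*}
N=\Bigl\lceil C\Bigl(\kappa+\frac1{\mu\sqrt t}\Bigr)\Bigl(n+\frac{d+\log(1/\delta)}\mu\Bigr)\Bigr\rceil,\qquad K=\lceil24N/\sqrt t\rceil,\qquad h=N\mu,\\
K_0=K+\lceil2\kappa h\rceil,\qquad\nu=\gamma h/K_0,\qquad b=\nu h,\qquad w=2K_0-h/2.
\end{gather*}
We have $\nu\le\gamma$ and $\nu^2K_0=\gamma b$. Since $K_0/h=\bigo(\kappa+1/(\mu\sqrt t))$, taking $C$ large ensures that $\nu N\ge2n$ and that $b$ exceeds any prescribed constant multiple of $d+\log(1/\delta)$. In this section $\approx$ means equality up to $\bigo(e^{-b})$ in $\|\cdot\|_1$, and $\ex$ means $\ex_{h/8}$. Lemma~\ref{lem:tail} with $s=64\nu$ and $u=h/8$ gives
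\begin{equation}\label{eq:tail}
\E\bigl[\mathbf 1_{\|Z\|>h/8}\,e^{64\nu\ex(Z)}\bigr]\le e^{-2b}\qquad\text{for every $4K_0$-regular $Z$.}
\end{equation}

\begin{algo}[Preparation from $W\sim\Wi(K,N\rho)$]\label{alg:prep}\leavevmode
\begin{enumerate}
\item Draw $W_0\sim\Wi(K_0,0)$ and let $Y=W_0-W$.
\item If $Y\succeq0$, draw $W'\sim\Wi(K+K_0,Y)$ and let $X_{\mathrm{alg}}=\nu(wI-W')$. If $Y$ or this matrix is not positive semidefinite, set $X_{\mathrm{alg}}=0$ instead.
\item Prepare $\tau*\Gamma(X_{\mathrm{alg}})$, where $\tau$ is the state of Lemma~\ref{lem:cancel} below. Output the first $n$ registers, padding arbitrarily if there are too few.
\end{enumerate}
\end{algo}

The analysis involves the following sequence, which does not depend on $\rho$:
\[
\sigma_0=\E\,\Gamma(X_0),\qquad X_0=\nu\bigl((w+h)I-2W_0\bigr)=\tfrac b2I-2\nu(W_0-K_0I).
\]
The matrix $Z_0=W_0-K_0I$ is $K_0$-regular. If $\|Z_0\|\le h/8$ then $0\preceq X_0\preceq bI$, and \eqref{eq:gnorm} always gives $\|\Gamma(X_0)\|_1\le e^{4\nu\ex(Z_0)}$. By \eqref{eq:tail}, $\sigma_0$ is well defined and
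\begin{equation}\label{eq:sigma1}
\sigma_0\approx\sigma_1\quad\text{for some mixture $\sigma_1$ of states $\Gamma(X)$ with }0\preceq X\preceq bI.
\end{equation}
Writing $B=\nu(A-I)$ with $\|A\|\le1$, formula \eqref{eq:laplace} gives
\begin{equation}\label{eq:sigma0}
\hat\sigma_0(A)=e^{(w+h)\tr B}\det(I+2B)^{-K_0}.
\end{equation}

\begin{lemma}[The noise does not depend on the state]\label{lem:indep}
For all $\rho\in\St(\mu,\kappa)$, we have $\E\,\Gamma(X_{\mathrm{alg}})\approx\sigma_0*\Gamma(\nu N\rho-bI)$.
\end{lemma}

\begin{lemma}[The noise can be cancelled]\label{lem:cancel}
There is a state $\tau$ with $\tau*\sigma_0\approx\Gamma(bI)$.
\end{lemma}

We first deduce the theorem from these two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\mu\le1/d$ and $t\le d^2$, we have $N\ge t$, $N\ge h\ge3b$ and $K\ge24h\ge d$. By Theorem~\ref{thm:wishart}, Algorithm~\ref{alg:wishart} supplies the input of Algorithm~\ref{alg:prep} with error $\bigo(e^{-b})$. As $\nu N\rho\succeq bI$, the sequence $\Gamma(\nu N\rho-bI)$ is a state. Hence
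\[
\tau*\E\,\Gamma(X_{\mathrm{alg}})\approx\tau*\sigma_0*\Gamma(\nu N\rho-bI)\approx\Gamma(bI)*\Gamma(\nu N\rho-bI)=\Gamma(\nu N\rho).
\]
The last state consists of $\mathrm{Poisson}(\nu N)$ copies of $\rho$. There are fewer than $n\le\nu N/2$ of them with probability at most $e^{-\nu N/8}\le e^{-b/8}$. The total error is $\bigo(e^{-b/8})\le\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:indep}}

We extend $W'$ to a possibly non-Hermitian matrix for which the claimed identity is exact. We then show that the extension changes little.

\paragraph{The extension:} Let $Z=Y-\E Y$, where $\E Y=(K_0-K)I-N\rho$. By \eqref{eq:mgf}, $Z$ is $2K_0$-regular. Split it spectrally as $Z=Z_{\mathrm s}+Z_{\mathrm l}$, where $Z_{\mathrm l}=\sum_{i=1}^kz_iv_iv_i^\dagger$ contains the eigenvalues with $|z_i|>h/4$. The matrix $Y_{\mathrm s}=\E Y+Z_{\mathrm s}$ satisfies $0\preceq Y_{\mathrm s}\preceq K_0I$. Let $J=\sum_i\sqrt{z_i}\,v_iv_i^\dagger$, with imaginary roots where needed, so that $J^2=Z_{\mathrm l}$.

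Let $G=[G_1,G_2,G_3]$ be an independent $d\times(K+K_0)$ Gaussian matrix whose blocks $G_1,G_2$ are square. Let $M=[Y_{\mathrm s}^{1/2},J,0]$, and let $\tilde M$ be the block column with the same blocks $Y_{\mathrm s}^{1/2},J,0$. Then $M\tilde M=Y$. Define
\[
W'=(M+G)(\tilde M+G^\dagger),\qquad X=\nu(wI-W').
\]
We can write $W'=V+D$, where $D=Z_{\mathrm l}+JG_2^\dagger+G_2J$ and, given $Y$, the matrix $V$ has law $\Wi(K+K_0,Y_{\mathrm s})$. Given $Y$, the matrix $Z'=V-\E[V\mid Y]$ is $4K_0$-regular. Substituting the definitions,
\begin{equation}\label{eq:X}
X=\bigl(\nu N\rho-\tfrac b2I\bigr)-\nu(Z_{\mathrm s}+Z'+D),\qquad\text{where }\nu N\rho-\tfrac b2I\succeq\tfrac{\nu h}2I.
\end{equation}

\paragraph{The extension changes little:} Let $\mathcal G$ be the event that $\|Z\|,\|Z'\|\le h/8$. By \eqref{eq:tail}, it fails with probability at most $2e^{-2b}$. On $\mathcal G$ we have $D=0$, $Y=Y_{\mathrm s}\succeq0$ and $X\succeq0$. So if the algorithm draws its sample using the same $G$, then $X_{\mathrm{alg}}=X$ on $\mathcal G$.

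In all cases, \eqref{eq:gnorm} and \eqref{eq:X} give $\|\Gamma(X)\|_1\le e^{2\nu(\ex(Z')+\|D\|_1)}$. By the triangle inequality and $2xy\le x^2+y^2$,
\[
\|D\|_1\le2\|Z_{\mathrm l}\|_1+\sum_{i=1}^k\|G_2v_i\|^2.
\]
Also $\|Z_{\mathrm l}\|_1\le2\ex(Z)$ and $kd\le kh/8\le\ex(Z)$. Given $Y$, the $G_2v_i$ are independent Gaussian vectors, so
\[
\E\bigl[e^{8\nu\|D\|_1}\mid Y\bigr]\le e^{32\nu\ex(Z)}(1-8\nu)^{-kd}\le e^{48\nu\ex(Z)}.
\]
Cauchy--Schwarz and \eqref{eq:tail} now give $\E\|\Gamma(X)\|_1^2\le2$. A second use of Cauchy--Schwarz gives $\E[\mathbf 1_{\mathcal G^c}\|\Gamma(X)\|_1]\le2e^{-b}$. Hence $\E\,\Gamma(X_{\mathrm{alg}})\approx\E\,\Gamma(X)$.

\paragraph{The exact identity:} Let $\|A\|\le1$, $B=\nu(A-I)$ and $F=B(I+B)^{-1}$. Since $\E\|\Gamma(X)\|_1$ is finite, the generating function of $\E\,\Gamma(X)$ is the absolutely convergent expectation $e^{w\tr B}\,\E e^{-\tr BW'}$. Note that $I-F=(I+B)^{-1}$ and $I+F=(I+2B)(I+B)^{-1}$. Three uses of \eqref{eq:laplace} give
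\begin{align*}
\E[e^{-\tr BW'}\mid Y]&=\det(I+B)^{-K-K_0}\,e^{-\tr FW_0}\,e^{\tr FW},\\
\E e^{-\tr FW_0}&=\det(I+B)^{K_0}\det(I+2B)^{-K_0},\\
\E e^{\tr FW}&=\det(I+B)^{K}\,e^{N\tr\rho B}.
\end{align*}
So the generating function is $e^{w\tr B}\det(I+2B)^{-K_0}e^{N\tr\rho B}$. By \eqref{eq:sigma0}, this is the generating function of $\sigma_0*\Gamma(\nu N\rho-bI)$.\qed

\subsection{Proof of Lemma~\ref{lem:cancel}}

Let $\tilde\tau$ be the sequence with generating function $\det(I+2B)^{K_0}e^{-w\tr B}$, where again $B=\nu(A-I)$. By \eqref{eq:sigma0},
\begin{equation}\label{eq:formal}
\tilde\tau*\sigma_0=\Gamma(bI).
\end{equation}
The sequence $\tilde\tau$ need not be a state. We show that it is positive on all shapes with a short first row, and that the other shapes can be discarded. For functions on the integers, write $\Delta\phi(x)=\phi(x+1)-\phi(x)$ and
\[
\Cas(\phi_1,\dots,\phi_m)(x)=\det[\phi_i(x+j-1)]_{i,j=1}^m=\det[\Delta^{j-1}\phi_i(x)]_{i,j=1}^m.
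\]

\begin{lemma}\label{lem:crum}
Let $\phi_1,\dots,\phi_m$ be positive on the integers $x\ge x_0$. Suppose that for $x>x_0$,
\[
E_i\phi_i(x)=r(x)\phi_i(x)-a(x)\phi_i(x-1)-c(x)\phi_i(x+1),
\]
where $a,c>0$ and $E_1<\dots<E_m$. Suppose also that $\Cas$ of every subfamily, taken in increasing order, is positive for all large $x$. Then $\Cas(\phi_1,\dots,\phi_m)(x)>0$ for all $x\ge x_0$.
\end{lemma}
\begin{proof}
We induct on $m$, the case $m=1$ being trivial. For $i\ge2$ let $\psi_i=\Delta(\phi_i/\phi_1)$. Put $a'(x)=a(x)\phi_1(x-1)/\phi_1(x)$ and $c'(x)=c(x)\phi_1(x+1)/\phi_1(x)$. Combining the equations for $\phi_i$ and $\phi_1$ gives
\begin{equation}\label{eq:darboux}
(E_i-E_1)\frac{\phi_i(x)}{\phi_1(x)}=a'(x)\psi_i(x-1)-c'(x)\psi_i(x)\qquad(x>x_0).
\end{equation}
Dividing each column by the value of $\phi_1$ and subtracting adjacent columns gives
\begin{equation}\label{eq:cas}
\Cas(\phi_1,\phi_{i_1},\dots,\phi_{i_k})(x)=\phi_1(x)\cdots\phi_1(x+k)\,\Cas(\psi_{i_1},\dots,\psi_{i_k})(x).
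\end{equation}
So the $\psi_i$ inherit the hypothesis on subfamilies. In particular $\psi_i(x)>0$ for large $x$, and downward induction on $x$ in \eqref{eq:darboux} extends this to all $x\ge x_0$. Applying $\Delta$ to \eqref{eq:darboux} gives, for $x>x_0$,
\[
(E_i-E_1)\psi_i(x)=\bigl(a'(x+1)+c'(x)\bigr)\psi_i(x)-a'(x)\psi_i(x-1)-c'(x+1)\psi_i(x+1).
\]
The induction hypothesis therefore applies to $\psi_2,\dots,\psi_m$, and \eqref{eq:cas} finishes the proof.
\end{proof}

\paragraph{Positivity:} Put $\beta=2\nu/(1-2\nu)$, $\alpha=(K_0-h/4)(1-2\nu)>0$ and $\eta=K_0-\alpha$. For small $\gamma$ we have $h/4\le\eta\le h/3$ and $\beta\eta\le b$. Define the Charlier polynomials $q_l$ by
\[
\sum_{l\ge0}q_l(x)z^l=(1+z)^xe^{-\alpha z},
\]
with $q_l=0$ for $l<0$. The leading term of $q_l$ is $x^l/l!$. The generating series gives $\Delta q_l=q_{l-1}$ and
\begin{align}
l\,q_l(x)&=(x+\alpha)q_l(x)-x\,q_l(x-1)-\alpha\,q_l(x+1),\label{eq:diff}\\
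(l+1)q_{l+1}(x)&=(x-\alpha-l)q_l(x)-\alpha\,q_{l-1}(x).\label{eq:rec}
\end{align}
By the Cauchy and Jacobi--Trudi identities, the generating function of $\tilde\tau$ is a positive constant times
\[
\det(I+\beta A)^{K_0}e^{-\alpha\beta\tr A}=\sum_{\ell(\lambda)\le d}Q_\lambda\,s_\lambda(\beta A),\qquad Q_\lambda=\det[q_{\lambda_i-i+j}(K_0)]_{i,j=1}^d.
\]
Thus the part of $\tilde\tau$ of shape $\lambda$ is a positive multiple of $Q_\lambda P_\lambda$. With $l_i=\lambda_i+d-i$, reversing rows and columns gives $Q_\lambda=\Cas(q_{l_d},\dots,q_{l_1})(K_0)$.

Let $L=\lceil40b\rceil$. Since $\eta^2/(8K_0)\ge b/(128\gamma)$, for small $\gamma$ we have $2L+d\le\eta^2/(8K_0)$. Fix $x\ge K_0$. By \eqref{eq:rec}, the ratios $r_l=l\,q_l(x)/q_{l-1}(x)$ satisfy $r_1=x-\alpha\ge\eta$ and $r_{l+1}=x-\alpha-l-l\alpha/r_l$. For $l\le2L+d$ we have $l\le\eta/8$ and $l\alpha\le\eta^2/8$, so induction gives $\eta/2\le r_l\le x-\alpha$. Hence, for these $l$,
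\[
q_l(x)>0\quad\text{for all }x\ge K_0,\qquad q_l(K_0)\le\eta^l/l!.
\]
For $m_1<\dots<m_k$, the polynomial $\Cas(q_{m_1},\dots,q_{m_k})$ has leading coefficient $\prod_{i<j}(m_j-m_i)/\prod_im_i!$, which is positive. By \eqref{eq:diff}, Lemma~\ref{lem:crum} applies with $x_0=K_0$. We conclude that
\begin{equation}\label{eq:pos}
Q_\lambda>0\qquad\text{whenever }\ell(\lambda)\le d\text{ and }\lambda_1\le2L.
\end{equation}
Write $[\,\cdot\,]_L$ for the restriction of a sequence to the shapes with $\lambda_1\le L$. By \eqref{eq:pos}, there is a normalizing constant $c_0>0$ for which $\tau=c_0[\tilde\tau]_L$ is a state.

\paragraph{The first row is short:} Let $\lambda_1=l\le L$, and let $\bar\lambda$ be $\lambda$ without its first row. By Pieri's rule, $s_{(l)}s_{\bar\lambda}$ is a sum of Schur functions that includes $s_\lambda$. Each has at most $d$ rows and first row at most $2L$. The numbers $Q_\lambda$ are a specialization of the Schur functions, so they obey the same rule. With \eqref{eq:pos}, this gives
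\[
Q_\lambda\,s_\lambda(\beta I)\le q_l(K_0)\,s_{(l)}(\beta I)\cdot Q_{\bar\lambda}\,s_{\bar\lambda}(\beta I).
\]
The probability of $\lambda$ under $\tau$ is proportional to the left side. Summing over $\bar\lambda$ gives
\[
\Pr_\tau[\lambda_1=l]\le\frac{b^l}{l!}\binom{l+d-1}{l}\le2^d(2eb/l)^l,\qquad\text{so}\qquad\Pr_\tau[\lambda_1>L/2]\le e^{-b}.
\]
Under $\Gamma(X)$ with $0\preceq X\preceq bI$, the probability of $\lambda$ is proportional to $(f^\lambda/|\lambda|!)\,s_\lambda(X)$. The numbers $f^\lambda/|\lambda|!$ are also a nonnegative specialization, with value $1/l!$ at $(l)$. So the same bounds hold for these states, and hence for the mixture $\sigma_1$ of \eqref{eq:sigma1}.

\paragraph{Putting things together:} By the Littlewood--Richardson rule, the $*$-product of sequences of shapes $\lambda'$ and $\lambda''$ is supported on shapes with $\max\{\lambda'_1,\lambda''_1\}\le\lambda_1\le\lambda'_1+\lambda''_1$. The upper bound gives $\tau*\sigma_1\approx[\tau*\sigma_1]_L$. The lower bound and \eqref{eq:formal} give $[\tau*\sigma_0]_L=c_0[\tilde\tau*\sigma_0]_L=c_0[\Gamma(bI)]_L$. Therefore
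\[
\tau*\sigma_0\approx\tau*\sigma_1\approx[\tau*\sigma_1]_L\approx[\tau*\sigma_0]_L=c_0[\Gamma(bI)]_L.
\]
Here $\tau*\sigma_1$ is a state and $[\Gamma(bI)]_L\approx\Gamma(bI)$. Taking traces gives $c_0=1+\bigo(e^{-b})$, and so $\tau*\sigma_0\approx\Gamma(bI)$.\qed

\section{Testing upper bounds}\label{sec:test}

\subsection{Classification}

For a state $\omega$, write $\|A\|_\omega^2=\tr(A^\dagger\omega^{1/2}A\omega^{1/2})$. Let $\{O_y\}$ be a POVM on $n$ copies, and put $f_y(X)=\tr(O_yX^{\otimes n})$ for arbitrary matrices $X$. Averaging over permutations does not change $f_y$, so we assume that each $O_y$ is permutation invariant. The next lemma says that the $f_y$ are stable under complex Gaussian noise.

\begin{lemma}\label{lem:smooth}
Let $H\succeq0$ be a random matrix whose law is invariant under unitary conjugation. Let $\xi$ be a random traceless matrix. Suppose that, conditionally on some random variable that determines $H$, the matrix $\xi$ is a complex-linear function of a Gaussian matrix and satisfies
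\[
\E|\tr A\xi|^2\le v\|A\|_\rho^2+\tr(A^\dagger HA)\qquad\text{for all }A\in\C^{d\times d}.
\]
If $nv<1$, then
\[
\E\sum_y|f_y(\rho+\xi)-f_y(\rho)|^2\le\frac{\E e^{4n^2\tr H}}{1-nv}-1.
\]
\end{lemma}

We use the lemma first and prove it afterwards.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:class}]
If $n\le t$ there is nothing to prove. Otherwise take $N=\lceil C(\sqrt\kappa+1/(\mu\sqrt t))n\rceil$ and $K=\lceil24N/\sqrt t\rceil$, with $C$ large. Then $N\ge t$ and $K\ge Cd$. By Theorem~\ref{thm:wishart}, up to a small error we may assume that we hold $W=(M+G)(M+G)^\dagger$ with $MM^\dagger=N\rho$. All matrices $G',G_1,G_2,\dots$ below are independent Gaussian matrices of the appropriate size.

\paragraph{The estimator:} Write $X^\circ=X-(\tr X)I/d$ and $g_y(X)=f_y(I/d+X^\circ/N)$, so that $g_y(N\rho)=f_y(\rho)$. Choose any $Z\in\C^{d\times K}$ with $ZZ^\dagger=W$, and set
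\[
\hat f_y=\E_{G'}\,g_y\bigl((Z+iG')(Z^\dagger+iG'^\dagger)\bigr).
\]
The law of $G'$ is invariant under right multiplication by unitaries, so $\hat f_y$ does not depend on the choice of $Z$. In the analysis we take $Z=M+G$.

For independent standard complex Gaussians $g,g'$, the polynomials $\E_{g'}(g+ig')^p(\bar g+i\bar g')^q$ are the complex Hermite polynomials. They are orthogonal with squared norms $p!\,q!$ \cite{Ito52}. The monomials $g_1^pg_2^q$ in two independent complex Gaussians have the same inner products. Expanding in monomials, we obtain
\[
\E|\hat f_y-f_y(\rho)|^2=\E\bigl|g_y(N\rho+G_1M^\dagger+MG_2+G_1G_2)-g_y(N\rho)\bigr|^2.
\]
We decouple the product term by the standard Gaussian cloning trick. Replace $G_j$ by $G_j+G_j'$ in the linear terms and by $G_j-G_j'$ in the product. The expression is a holomorphic polynomial in the $G_j'$, so averaging over them recovers the original one. The matrices $(G_j\pm G_j')/\sqrt2$ are independent Gaussian matrices. By Jensen's inequality,
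\[
\E|\hat f_y-f_y(\rho)|^2\le\E|f_y(\rho+\xi)-f_y(\rho)|^2,\qquad\xi=\tfrac1N\bigl(\sqrt2\,G_1M^\dagger+\sqrt2\,MG_2+2G_3G_4\bigr)^\circ.
\]

\paragraph{The covariance:} Let $U=G_4^\dagger G_4\sim\Wi(K,0)$. Conditionally on $G_4$,
\[
\E|\tr A\xi|^2=\frac2N\Bigl(\|\rho^{1/2}A^\circ\|_2^2+\|A^\circ\rho^{1/2}\|_2^2\Bigr)+\frac4{N^2}\|U^{1/2}A^\circ\|_2^2.
\]
For $S\succeq0$ we have $\|S^{1/2}A^\circ\|_2^2\le2\|S^{1/2}A\|_2^2+2\|A\|_2^2\tr(S)/d$, and likewise with $S^{1/2}$ on the right. In an eigenbasis of $\rho$, $\|A\|_\rho^2=\sum_{i,j}\sqrt{p_ip_j}|A_{ij}|^2$. Hence
\[
\|\rho^{1/2}A\|_2^2,\ \|A\rho^{1/2}\|_2^2\le\sqrt\kappa\,\|A\|_\rho^2,\qquad\|A\|_2^2\le\|A\|_\rho^2/\mu.
\]
Finally, $U\preceq129KI+U_+$ with $U_+=(U-129KI)_+$. The hypothesis of Lemma~\ref{lem:smooth} therefore holds with
\[
v=\bigo\Bigl(\frac{\sqrt\kappa}N+\frac1{N\mu d}+\frac K{N^2\mu}\Bigr),\qquad H=\frac8{N^2}\Bigl(U_++\frac{\tr U_+}dI\Bigr).
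\]
Since $\sqrt t\le d$, we get $nv=\bigo(1/C)$. Since $N\ge16n$, we get $4n^2\tr H\le\frac14\tr U_+$. Lemma~\ref{lem:tail}, applied to the $K$-regular matrix $U-KI$ with $s=\frac14$ and $u=128K$, gives $\E e^{4n^2\tr H}\le1+e^{-8K}$.

Thus $\E\sum_y|\hat f_y-f_y(\rho)|^2=\bigo(1/C)$. By Markov's inequality, with probability $0.99$ every $\hat f_y$ has error below $1/6$. The correct label has $f_y(\rho)\ge2/3$ and the others have $f_y(\rho)\le1/3$. So the label that maximizes $\operatorname{Re}\hat f_y$ is correct.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $\mathsf E_i$ act on register $i$ by $A\mapsto\tr(\rho A)I$, and let $\mathsf D_i=\mathrm{id}-\mathsf E_i$. These are complementary orthogonal projections for $\|\cdot\|_\rho$. Define $O_{y,j}$ on $j$ registers by $O_{y,j}\otimes I=\mathsf D_1\cdots\mathsf D_j\mathsf E_{j+1}\cdots\mathsf E_nO_y$. Since $\xi$ is traceless,
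\[
f_y(\rho+\xi)-f_y(\rho)=\sum_{j=1}^n\binom nj\tr(O_{y,j}\,\xi^{\otimes j}).
\]
Condition as in the statement, and let $\mathcal Q$ be the Hermitian form $A\mapsto\E|\tr A\xi|^2$. By Wick's formula, the terms above are orthogonal and $\E|\tr(O_{y,j}\xi^{\otimes j})|^2=j!\,\mathcal Q^{\otimes j}(O_{y,j})$. Inequalities between positive semidefinite forms are preserved by tensor powers, so we may replace $\mathcal Q$ by its assumed upper bound.

Write $\E H^{\otimes s}=h_s\omega_s$, where $h_s=\E(\tr H)^s$ and $\omega_s$ is a state. By unitary invariance, $\omega_s$ is a linear combination of permutations. So it commutes with $O_{y,j}$, and its weight can be split evenly between the two sides of $O_{y,j}$. Expanding the tensor power and averaging over $H$ gives
\begin{equation}\label{eq:tensor}
\E\,\mathcal Q^{\otimes j}(O_{y,j})\le\sum_{u+s=j}\binom jsv^uh_s\,\|O_{y,j}\|^2_{\rho^{\otimes u}\otimes\omega_s}.
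\end{equation}
Let $\omega=\rho^{\otimes(n-s)}\otimes\omega_s$ and $O_y'=\mathsf D_{n-s+1}\cdots\mathsf D_nO_y$. Decompose $O_y'$ by applying $\mathsf E_i$ or $\mathsf D_i$ to each of the first $n-s$ registers. The pieces are orthogonal for $\|\cdot\|_\omega$, and $\binom{n-s}u$ of them are copies of $O_{y,j}$. Hence
\[
\binom{n-s}u\|O_{y,j}\|^2_{\rho^{\otimes u}\otimes\omega_s}\le\|O_y'\|_\omega^2.
\]
Expanding the $\mathsf D_i$ writes $(O_y')_y$ as a signed sum of $2^s$ POVMs. Every POVM $\{E_y\}$ satisfies $\sum_y\|E_y\|_\omega^2\le\sum_y\tr(E_y\omega)=1$. By the triangle inequality, $\sum_y\|O_y'\|_\omega^2\le4^s$.

Substitute these bounds into \eqref{eq:tensor}, and use $\binom nj\binom js=\binom ns\binom{n-s}u$ and $\binom njj!\le n^j$. The quantity in the lemma is at most
\[
\sum_{(u,s)\ne(0,0)}n^{u+s}\binom nsv^u4^sh_s\le\sum_{(u,s)\ne(0,0)}(nv)^u\frac{(4n^2)^sh_s}{s!}=\frac{\E e^{4n^2\tr H}}{1-nv}-1.\qedhere
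\]
\end{proof}

\subsection{Closeness testing}

We use a quadratic statistic as in \cite{WC26}. In place of bucketing, we weight it by a further Wishart sample.

\begin{proof}[Proof of Corollary~\ref{cor:close}]
The closeness tester of \cite{BOW19} uses at most $C_0d/\eps^2$ copies in total, for an absolute constant $C_0$. So we may assume $t\le C_0d/\eps^2$. Take $N=\lceil Cd(1+d/\sqrt t)/\eps^2\rceil$ and $K=\lceil24N/\sqrt t\rceil$ with $C$ large. Then $N\ge t$ and $K\ge Cd/C_0$. By Theorem~\ref{thm:wishart}, we may assume that we hold independent samples $W_i\sim\Wi(K,N\rho)$ and $W_i'\sim\Wi(K,N\sigma)$ for $i=0,1,2$.

Let $\hat S=(W_0+W_0')/N$ and $S=\E\hat S=\rho+\sigma+2KI/N$. Write $N\hat S=(M+G)(M+G)^\dagger$, where $G$ has $2K$ columns and $M$ is supported on the first $d$ columns. Let $G_1$ consist of the first $d$ columns of $G$. Since $NS=MM^\dagger+2KI$, the usual bounds on Gaussian singular values give
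\[
\E\|S^{-1/2}\hat SS^{-1/2}-I\|\le\frac{2\,\E\|G_1\|}{\sqrt{2K}}+\frac{\E\|GG^\dagger-2KI\|}{2K}=\bigo(\sqrt{d/K}).
\]
So with probability $0.99$ we have $S/2\preceq\hat S\preceq2S$, and then $\tr\hat S=\bigo(1+d/\sqrt t)$. Fix such an $\hat S$.

On the $d^2$-dimensional real space of Hermitian matrices, let $\mathcal J(A)=(\hat SA+A\hat S)/2$. For $i=1,2$ put $x_i=\mathcal J^{-1/2}(W_i-W_i')/N$. By \eqref{eq:mgf}, the variance of $\tr A(W_i-W_i')/N$ is at most $\frac2N\tr SA^2\le\frac4N\langle A,\mathcal JA\rangle$. So $x_i$ has covariance at most $\frac4NI$, and its mean is $m=\mathcal J^{-1/2}(\rho-\sigma)$. Cauchy--Schwarz with $A=\operatorname{sign}(\rho-\sigma)$ gives $\|m\|_2^2\ge\|\rho-\sigma\|_1^2/\tr\hat S$.

The statistic $\langle x_1,x_2\rangle$ has mean $\|m\|_2^2$ and variance at most $8\|m\|_2^2/N+16d^2/N^2$. Since $N\eps^2/\tr\hat S=\Omega(Cd)$, comparing it with $\eps^2/(2\tr\hat S)$ succeeds by Chebyshev's inequality.
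\end{proof}

\section{Lower bounds}\label{sec:lower}

We now prove the lower bound in Theorem~\ref{thm:class}. It suffices to give one problem for each of its two terms.

\subsection{Lower bound framework}

Fix a state $\sigma\succ0$ and traceless Hermitian matrices $V_1,\dots,V_D$. For $\theta\in\mathbb R^D$ and small $\eps$, let $\rho_\theta=\sigma+\eps\sum_a\theta_aV_a$. The \emph{Fisher matrix} of a POVM on $k$ copies is the Fisher information of its outcome, in the parameter $\eps\theta$, at $\theta=0$. The next lemma is a standard limit argument in the style of Le Cam.

\begin{lemma}\label{lem:limit}
Fix $t$ and $R$. For a sequence $\eps\to0$, consider adaptive $t$-copy protocols that use at most $R/\eps^2$ copies and have outputs in a fixed finite set. There is a random triple $(y,S,\Sigma)$, with $S\in\mathbb R^D$ and $\Sigma\succeq0$, such that along a subsequence, for all $\theta$ and $y_0$,
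\[
\Pr_{\rho_\theta}[\text{output }y_0]\to\E[\mathbf 1_{y=y_0}L_\theta],\qquad L_\theta=e^{\theta^\top S-\theta^\top\Sigma\theta/2}.
\]
In particular $\E L_\theta=1$. If every Fisher matrix $F$ on $k\le t$ copies has $\tr F\le kf$, then $\tr\Sigma\le Rf$. If every such matrix has $F\preceq kfI$, then $\Sigma\preceq RfI$.
\end{lemma}
\begin{proof}
In this proof constants may depend on everything except $\eps$ and the protocol. Run the protocol on $\sigma$. Each coefficient of $\rho_\theta^{\otimes k}$, as a polynomial in $\eps$, lies between two constant multiples of $\sigma^{\otimes k}$. So the conditional likelihood ratio of round $i$ is $1+\eps\theta^\top s_i+\eps^2r_i$, where $s_i$ and $r_i$ are bounded and conditionally centered. The conditional covariance of $s_i$ is the Fisher matrix $F_i$ of that round.

Put $S_\eps=\eps\sum_is_i$ and $\Sigma_\eps=\eps^2\sum_iF_i$. By Taylor expansion, the log-likelihood ratio differs from $\theta^\top S_\eps-\theta^\top\Sigma_\eps\theta/2$ by $\bigo(\eps)$ plus a martingale with $\bigo(\eps^{-2})$ increments of size $\bigo(\eps^2)$. This difference tends to $0$ in probability. The likelihood ratio has second moment at most $(1+\bigo(\eps^2))^{R/\eps^2}=\bigo(1)$, so it is uniformly integrable. The triples formed by the output, $S_\eps$ and $\Sigma_\eps$ are tight, and any subsequential weak limit has the stated properties.
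\end{proof}

\subsection{The two hard problems}

For each problem we bound $R$ from below, assuming that it can be solved with $R/\eps^2$ copies along a sequence $\eps\to0$. This gives the claimed ratio for all sufficiently small $\eps$. In both cases the spectrum of $\sigma$ lies strictly inside $[\frac1{2d},\frac\kappa{2d}]$, so the states used belong to $\St(\frac1{2d},\kappa)$ when $\eps$ is small.

\paragraph{The term $d/\sqrt t$:} Let $\sigma=I/d$ and $D=d^2-1$. Let the $V_a$ be orthogonal, with $\|V_a\|_2^2=1/d$. The problem is to identify $\theta$ within a $\frac12$-separated subset $\Theta$ of the unit ball, with $|\Theta|\ge2^D$. Collective tomography achieves $\E\|\hat\rho-\rho\|_2^2\le4d/n$ \cite{OW16}, so $n=\bigo(d^2/\eps^2)$ copies suffice.

For an orthonormal basis of directions, every POVM on $k$ copies has a Fisher matrix of trace at most $2k^{3/2}/\lambda_{\min}(\sigma)^2$ \cite[Theorem 8.1]{KLMR26}. The case $\sigma=I/d$ is also proved in \cite[Section 6]{WC26}. In our normalization this gives $\tr\Sigma\le z^2$, where $z^2=2Rd\sqrt t$. For $\|\theta\|\le1$, completing the square gives
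\[
L_\theta\le e^{z/2}\,e^{S^\top(\Sigma+zI)^{-1}S/2}=e^{z/2}\det(I+\Sigma/z)^{1/2}\,\E_{\theta'}L_{\theta'}\le e^{z}\,\E_{\theta'}L_{\theta'},
\]
where $\theta'\sim\mathcal N(0,I/z)$. A successful protocol therefore satisfies
\[
\tfrac23\,2^D\le\sum_{\theta\in\Theta}\E[\mathbf 1_{y=\theta}L_\theta]\le\E\max_{\theta\in\Theta}L_\theta\le e^z.
\]
So $R=\Omega(d^3/\sqrt t)$, and the ratio to the collective complexity is $\Omega(d/\sqrt t)$.

\paragraph{The term $\sqrt\kappa$:} Let $D=d-1$, $p=\kappa/(4d)$ and $q=(1-p)/D\le p$. Take
\[
\sigma=p|0\rangle\langle0|+q\sum_{a=1}^D|a\rangle\langle a|,\qquad V_a=\sqrt p\,\bigl(|0\rangle\langle a|+|a\rangle\langle0|\bigr).
\]
The problem is to distinguish $\theta=0$ from $\|\theta\|=1$.

For the collective test, let $T=\sum_a(|0a\rangle\langle a0|+|a0\rangle\langle0a|)$, and measure the average of $T$ over all pairs among $n$ copies. Its mean is $2p\eps^2\|\theta\|^2$. We have $\tr(T^2\rho_\theta^{\otimes2})=2pqD\le2p$. The partial average $T_1=\tr_2(T(I\otimes\rho_\theta))$ equals $\eps\sum_a\theta_aV_a$, so $\tr(T_1^2\rho_\theta)\le2p^2\eps^2$. These two quantities bound the covariances of equal pairs and of pairs that share one copy. Disjoint pairs are uncorrelated. So the variance is $\bigo(p/n^2+p^2\eps^2/n)$, and $n=\bigo(1/(\sqrt p\,\eps^2))$ copies suffice.

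The quantum Fisher matrix of one copy is $\frac{4p}{p+q}I$. It is additive over copies and dominates the Fisher matrix of every POVM \cite{BC94}. Hence $\Sigma\preceq vI$ with $v=4R$, whatever the value of $t$. Let $S'=S+(vI-\Sigma)^{1/2}g$, where $g\sim\mathcal N(0,I)$ is independent. Then
\[
L_\theta=\E\bigl[e^{\theta^\top S'-v\|\theta\|^2/2}\bigm|y,S,\Sigma\bigr].
\]
Since $\E L_\theta=1$ for all $\theta$, we get $S'\sim\mathcal N(0,vI)$. Let $\bar L$ be the average of $L_\theta$ over $\theta\in\{\pm D^{-1/2}\}^D$. By Jensen's inequality,
\[
\E\bar L^2\le\E_{\theta,\theta'}e^{v\theta^\top\theta'}=\cosh(v/D)^D\le e^{v^2/(2D)}.
\]
A successful protocol has $\E|\bar L-1|\ge\frac13$, and so $\E\bar L^2\ge\frac{10}9$. Thus $R=\Omega(\sqrt d)$, and the ratio to the collective complexity is $\Omega(\sqrt{dp})=\Omega(\sqrt\kappa)$. This completes the proof of Theorem~\ref{thm:class}.\qed

\medskip
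The last argument works for every fixed $t$, including $t>d^2$. Without a bound on the condition number, then, no batch size that depends only on $d$ achieves the optimal rate for all tasks.

\end{document}
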